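# A Short Proof of Asymptotic Normality and Bootstrap Validity for Smoothed Estimation of Optimal Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Wang showed that a smoothed, model-free estimator of the optimal linear treatment regime is asymptotically normal, that the estimated optimal value is asymptotically normal, and that a weighted bootstrap reproduces the law of the estimated regime. We give a short, elementary proof. The smoothed score is an average of unsmoothed half-space processes. One inequality for those processes, obtained by symmetrization and counting, linearizes the estimator in a single step. The same inequality handles the value and the bootstrap. The argument needs no sample Hessian, preliminary convergence rate, Donsker theorem or chaining. It also relaxes the bandwidth condition from $nh_n^4\to\infty$ to $nh_n^3/\log^2 n\to\infty$, and it corrects the bootstrap variance stated for the value.

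**Keywords:** Individualized treatment rule; Smoothed maximum score; Symmetrization; Weighted bootstrap.

## 1 Introduction

A treatment rule estimated from a clinical trial is more useful when its coefficients and its expected benefit come with confidence intervals. For linear rules, maximizing an unbiased estimate of the benefit avoids modelling the outcome. The criterion is a step function, however, and leads to cube-root asymptotics of the kind described by Kim and Pollard (1990). Wu and Wang (2019), henceforth WW, smooth the criterion, as Horowitz (1992) did for binary response models. Their main results are normal limits for the coefficients and the value (their Theorem 2) and a bootstrap counterpart for the coefficients (their Theorem 4).

The usual proof for such estimators goes back to Horowitz (1992). It first shows that the estimation error is small relative to the bandwidth, and then establishes convergence of the sample Hessian on that scale. WW carry out these steps with Donsker classes indexed by the bandwidth. Seo and Linton (2007) and Mukherjee et al. (2020) follow the same outline in change-plane models. Chen et al. (2022) study the binary response model with Newton steps based on the smoothed Hessian. An unpublished report of Pollard (1993), which we have not been able to consult, also concerns that model.

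This paper replaces both steps by one bound on the score. Its ingredients are classical:

- Nadaraya (1965) and Schuster (1969) controlled kernel estimators by writing them as integrals of the empirical distribution function.
- Symmetrization and counting are due to Vapnik and Chervonenkis (1971).
- Huber (1967) introduced the division of a remainder by the target rate plus the distance to the true parameter; see also Pakes and Pollard (1989).
- Kim and Pollard (1990) exploited the thinness of the set on which two nearby linear rules disagree.
- Jin, Ying and Wei (2001) and Ma and Kosorok (2005) justified weighted bootstraps by subtracting two linear expansions.

Our contribution is to combine them. Huber's denominator can be absorbed into an explicit envelope for the *unsmoothed* process, and the integral representation then transfers the resulting bound to the smoothed score.

Section 2 sets up the problem and explains the approach. Section 3 states the theorems, and Section 4 compares their hypotheses with those of WW. Appendices A and B contain the conditions and the complete proof. Appendix C verifies two side claims from Section 4.

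## 2 Proposed Approach

### 2.1 Problem Setup

We observe $n$ independent copies of $(x,A,Y)$ from a randomized trial. Here $x=(x_1,\tilde x^T)^T\in\mathbb R^p$, and $Y=AY_1^*+(1-A)Y_0^*$ for potential outcomes $Y_0^*,Y_1^*$. Given $(x,Y_0^*,Y_1^*)$, the treatment $A$ is Bernoulli$(1/2)$.

The rule $d_\beta(x)=I(x^T\beta>0)$ has outcome $Y^*(d_\beta)=d_\beta Y_1^*+(1-d_\beta)Y_0^*$ and value $V(\beta)=E\,Y^*(d_\beta)$. The parameter $\beta=(\beta_1,\tilde\beta^T)^T$ ranges over a compact set $\mathbb B\subset\{-1,1\}\times\mathbb R^{p-1}$, on which $\beta_0=(\beta_{01},\tilde\beta_0^T)^T$ maximizes $V$.

Write $P_n$ for the sample average and $P$ for the expectation over one observation. Put
$$\xi=2(2A-1)Y,\qquad \psi_\beta=2I\{A=d_\beta(x)\}Y=2(1-A)Y+\xi I(x^T\beta>0).$$
Then $V(\beta)=P\psi_\beta$, which is estimated by $V_n(\beta)=P_n\psi_\beta$. For a smooth approximation $K$ to the indicator of $(0,\infty)$ and a bandwidth $h=h_n\to0$, the estimator of WW is
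$$\hat\beta_n=(\hat\beta_{n1},\tilde\beta_n^T)^T\in\arg\max_{\beta\in\mathbb B}P_n\{\xi K(x^T\beta/h)\}.$$
Given random weights $r_1,\dots,r_n$, the bootstrap estimator $\hat\beta_n^*=(\hat\beta_{n1}^*,\tilde\beta_n^{*T})^T$ is defined in the same way with $r\xi$ in place of $\xi$. Similarly, $V_n^*(\beta)=P_n(r\psi_\beta)$. Any measurable choice of maximizers is allowed.

Let $z=x^T\beta_0$, let $f(z|\tilde x)$ be its conditional density, and set
$$S(z,\tilde x)=E(Y_1^*-Y_0^*\mid z,\tilde x),\qquad m(z,\tilde x)=E(Y_1^{*2}+Y_0^{*2}\mid z,\tilde x).$$
Randomization gives $E(\xi|x)=S$ and $E(\xi^2|x)=2m$.

### 2.2 Challenges in the Existing Proof

In terms of $\delta=\tilde\beta-\tilde\beta_0$, the score and its mean are
$$T_n(\delta)=\frac1hP_n\Big\{\xi\tilde x\,K'\Big(\frac{z+\tilde x^T\delta}{h}\Big)\Big\},\qquad \tau_h(\delta)=E\,T_n(\delta).$$
A Taylor expansion of $T_n$ produces a Hessian that carries a factor $h^{-2}$ and is evaluated at a random point. WW therefore first prove that $\hat\delta=\tilde\beta_n-\tilde\beta_0$ is $o_p(h)$, and then prove a uniform law for the Hessian. They repeat both steps for the bootstrap and add an entropy-integral bound. For the value they also analyse the Hessian of $V$. Altogether they use ten lemmas and eight Donsker classes.

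### 2.3 Smoothing as Averaging over Thresholds

We expand only the deterministic function $\tau_h$. Define $R_n$ by
$$T_n(\delta)=\{T_n(0)-\tau_h(0)\}+\tau_h(\delta)+R_n(\delta),\tag{1}$$
and let
$$\Delta_{\delta,t}=I(z+\tilde x^T\delta>t)-I(z>t).$$
Since $K'(y')-K'(y)=\int K''(v)\{I(y'>v)-I(y>v)\}\,dv$, Fubini's theorem gives
$$R_n(\delta)=\frac1h\int K''(v)\,(P_n-P)(\xi\tilde x\,\Delta_{\delta,hv})\,dv.\tag{2}$$
The empirical process in (2) contains no kernel. Moreover, if $\|\tilde x\|\le M_x$, then
$$\Delta_{\delta,t}\neq0\quad\Longrightarrow\quad |z-t|\le M_x\|\delta\|.\tag{3}$$
Hence $|\Delta_{\delta,t}|/(s+\|\delta\|)\le(s+|z-t|/M_x)^{-1}$ for every $s>0$. The right side does not involve $\delta$, so all scales of $\delta$ can be treated at once.

## 3 Statistical Properties

### 3.1 Consistency and Asymptotic Normality

The conditions are listed in Appendix A, and the theorems are numbered as in WW.

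**Theorem 1.** *Under (K1) and (C1)–(C3), $\hat\beta_n\to\beta_0$ in probability.*

Define
$$D=2\int K'(v)^2dv\;E\{\tilde x\tilde x^Tf(0|\tilde x)m(0,\tilde x)\},\qquad Q=-E\{\tilde x\tilde x^Tf(0|\tilde x)S^{(1)}(0,\tilde x)\},$$
where $S^{(1)}=\partial S/\partial z$. These are the matrices of WW, whose constant $\int vK''(v)\,dv$ equals $-1$ by integration by parts. Let
$$U=\operatorname{Var}\{Y^*(d_{\beta_0})\}+E\{Y^*(d_{\beta_0})^2\}.$$
Since $P\psi_{\beta_0}^2=2E\{Y^*(d_{\beta_0})^2\}$, we have $U=\operatorname{Var}(\psi_{\beta_0})$.

**Theorem 2.** *Assume (K1)–(K2), (C1)–(C5), and*
$$nh^{2b+1}\to0,\qquad nh^3/\log^2n\to\infty.\tag{4}$$
*Then, in distribution,*

1. $\sqrt{nh}\,(\tilde\beta_n-\tilde\beta_0)\to N(0,Q^{-1}DQ^{-1})$;
2. $\sqrt n\,\{V_n(\hat\beta_n)-V(\beta_0)\}\to N(0,U)$.

**Remark 1.** WW assume $nh^{2b+1}\to0$ and $nh^4\to\infty$. The latter implies $nh^3\ge n^{1/4}$ for large $n$, so (4) covers all of their bandwidths.

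### 3.2 Justification for Resampling-based Inference

Write $X_n\rightsquigarrow_*L$ if the bounded Lipschitz distance between $L$ and the conditional law of $X_n$ given the data tends to zero in probability. The symbol $o_p$ refers to the joint law of data and weights.

If $e_n=o_p(1)$, then $E\{\min(2,\|e_n\|)\mid\text{data}\}\to0$ in mean. Hence $e_n$ is also negligible conditionally on the data, and adding it to $X_n$ preserves $X_n\rightsquigarrow_*L$.

**Theorem 3.** *Assume (K1), (C1)–(C3) and (C6), and let $\bar r=P_nr$. Then*

1. $\hat\beta_n^*-\hat\beta_n=o_p(1)$;
2. $\sqrt n\,\{V_n^*(\hat\beta_n)/\bar r-V_n(\hat\beta_n)\}\rightsquigarrow_*N(0,U)$. *Without the division by $\bar r$, the limit is $N(0,U+V(\beta_0)^2)$.*

**Theorem 4.** *Under (C6) and the conditions of Theorem 2,*
$$\sqrt{nh}\,(\tilde\beta_n^*-\tilde\beta_n)\rightsquigarrow_*N(0,Q^{-1}DQ^{-1}).$$

Bootstrap quantiles therefore give asymptotically exact intervals for the coefficients and, after division by $\bar r$, for the value, whenever the relevant limiting variance is positive.

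**Remark 2.** Theorem 3(2) of WW states the limit $N(0,U)$ without dividing by $\bar r$. That is correct only when $V(\beta_0)=0$. Otherwise their interval for the value is asymptotically conservative. Normalizing the weights repairs this and leaves $\hat\beta_n^*$ unchanged.

## 4 Discussions

### 4.1 On the regularity conditions

Conditions (K1)–(K2), (C1)–(C4) and (C6) follow from the setup and hypotheses of WW. Here we read their sub-Gaussian condition on the outcomes as uniform in $x$, as their proofs do. We do not use their kernel tail condition (K3), bounded variation of $K''$, sub-Gaussian weights, or the second matrix condition in their (A5).

Condition (C5) records three requirements that WW use but do not list.

- **An interior optimum.** This gives the first-order condition in their proof of Theorem 2. The choice $\mathbb B=\{\beta_0\}$ shows that it cannot be omitted.
- **Continuity of $m$ at $z=0$.** This is used in the variance limit of their Lemma S2. Without it, $D$ would depend on the value of a conditional expectation on a null set.
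- **Boundedness of $f$ away from $z=0$.** This is used to bound the term $I_{n2}$ in their Lemma A3.

### 4.2 On the bounded density

Appendix C proves two facts about the last requirement.

(a) It can be dropped from Theorems 2 and 4 if $K'(v)=O(|v|^{-b-1})$ and $\int_{|v|>R}|K''|=O(1/R)$. Both kernels proposed by WW, the normal distribution function and Horowitz's fourth-order kernel, have these properties.

(b) It cannot be dropped for all kernels that WW allow, because Theorem 2(1) would then be false.

## Appendix A. Regularity Conditions and Useful Lemmas

All bounds below hold almost surely, with nonrandom constants.

**(K1)** $K$ is twice differentiable, $K''$ is bounded, $K'$ and $K''$ are integrable, $K(-\infty)=0$ and $K(\infty)=1$. In particular, $K'$ is bounded.

**(K2)** For an integer $b\ge2$, $\int|v^bK'(v)|\,dv<\infty$ and $\int v^jK'(v)\,dv=0$ for $1\le j\le b-1$.

**(C1)** $E(Y_a^{*4}|x)$ is bounded for $a=0,1$.

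**(C2)** $\|\tilde x\|\le M_x$, and $z$ has a conditional density $f(z|\tilde x)$.

**(C3)** $\beta_0$ is the only maximizer of $V$ on $\mathbb B$.

**(C4)** $S(0,\tilde x)=0$, and $Q$ is nonsingular. For some $\eta>0$, the functions $f$ and $S$ have respectively $b-1$ and $b$ continuous $z$-derivatives on $|z|\le2\eta$. The functions and these derivatives are bounded there.

**(C5)** $\tilde\beta_0$ is an interior point of $\{\tilde\beta:(\beta_{01},\tilde\beta^T)^T\in\mathbb B\}$, $m(\cdot,\tilde x)$ is continuous at $0$, and $f$ is bounded.

**(C6)** The weights are i.i.d., positive and independent of the data, with mean one and variance one.

Beyond basic probability, we use two textbook facts.

- **Counting.** The half-spaces $\{x:x^T\beta>t\}$ cut out at most $(n+1)^{p+1}$ subsets of any $n$ points in $\mathbb R^p$ (Devroye, Györfi and Lugosi, 1996, Chapter 13).
- **Lindeberg–Feller theorem.** Let $X_{n1},\dots,X_{nn}$ be independent vectors with $\sum_i\operatorname{Cov}X_{ni}\to\Sigma$ and $\sum_iE\|X_{ni}\|^2I(\|X_{ni}\|>\epsilon)\to0$ for every $\epsilon>0$. Then $\sum_i(X_{ni}-EX_{ni})\to N(0,\Sigma)$ in distribution (van der Vaart, 1998, Proposition 2.27).

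Throughout, $n\ge2$, and $C$ denotes constants that do not depend on $n,h,s,t$ or $\delta$. Our suprema are of jointly Borel functions over Euclidean parameters, so they are measurable for the completed measures.

**Lemma A1.** *Let $O_1,\dots,O_n$ be i.i.d., and let $\mathcal F$ be a class of real functions with $|\varphi|\le F$ for all $\varphi\in\mathcal F$. Suppose that for every sample the vectors $(\varphi(O_i))_{i\le n}$, $\varphi\in\mathcal F$, lie on at most $N$ lines through the origin. Then*
$$E\sup_{\varphi\in\mathcal F}|(P_n-P)\varphi|\le\{8\log(2N)\,PF^2/n\}^{1/2}.$$

*Proof.* Let $(O_i')$ be an independent copy of the sample, and let $\varepsilon=(\varepsilon_i)$ be independent random signs. By Jensen's inequality and symmetry,
$$nE\sup_\varphi|(P_n-P)\varphi|\le E\sup_\varphi\Big|\sum_i\varepsilon_i\{\varphi(O_i)-\varphi(O_i')\}\Big|\le2E\sup_\varphi\Big|\sum_i\varepsilon_i\varphi(O_i)\Big|.$$
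Fix the sample, and let the unit vectors $e_1,\dots,e_N$ span the lines. The last supremum is at most $(nP_nF^2)^{1/2}\max_k|\varepsilon^Te_k|$. Since $\cosh y\le e^{y^2/2}$, we have $Ee^{\pm\lambda\varepsilon^Te_k}\le e^{\lambda^2/2}$, and so
$$\exp\big(\lambda E\max_k|\varepsilon^Te_k|\big)\le2Ne^{\lambda^2/2}.$$
The choice $\lambda=\sqrt{2\log(2N)}$ gives $E\max_k|\varepsilon^Te_k|\le\sqrt{2\log(2N)}$. Finally, $E(P_nF^2)^{1/2}\le(PF^2)^{1/2}$. $\square$

**Lemma A2.** *Assume (C2) with $f$ bounded. Let $(x_i,\zeta_i)$ be i.i.d., where $\zeta$ is real and $E(\zeta^2|x)$ is bounded. For all $s>0$ and $t\in\mathbb R$,*
$$E\sup_{\delta\in\mathbb R^{p-1}}\frac{|(P_n-P)(\zeta\Delta_{\delta,t})|}{s+\|\delta\|}\le C\sqrt{\frac{\log n}{ns}}.$$

*Proof.* Apply Lemma A1 to the functions $\zeta\Delta_{\delta,t}/(s+\|\delta\|)$. On any sample the numerator yields at most $(n+1)^{p+1}$ vectors, and the denominator only rescales them. By (3), $F=|\zeta|/(s+|z-t|/M_x)$ is an envelope. It satisfies
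$$PF^2\le C\int(s+|y|/M_x)^{-2}dy=2CM_x/s.\qquad\square$$

**Lemma A3.** *Assume (K1)–(K2), (C1), (C2) and (C4), with $f$ bounded. For $\|\delta\|\le1$,*
$$\|\tau_h(\delta)-Q\delta\|\le C(\|\delta\|^2+h^b),\qquad |P(\xi\Delta_{\delta,0})|\le C\|\delta\|^2.$$

*Proof.* Fix $\tilde x$ and put $g(z)=S(z,\tilde x)f(z|\tilde x)$. Multiply the Taylor expansions of $S$ and $f$ at $0$, of degrees $b-1$ and $b-2$. Because $S(0,\tilde x)=0$, this gives, for $|z|\le2\eta$,
$$|g(z)-\pi(z)|\le C|z|^b,\qquad \pi(z)=\sum_{j=1}^{b-1}c_j(\tilde x)z^j.$$
The coefficients are bounded, and $c_1=f(0|\tilde x)S^{(1)}(0,\tilde x)$. Since $g$ is bounded, the inequality holds for all real $z$ after enlarging $C$.

By (K2) and $\int K'=1$, we have $\int K'(v)\pi(hv+a)\,dv=\pi(a)$ for every $a$. The substitution $z=hv-\tilde x^T\delta$ therefore gives
$$\tau_h(\delta)=E\Big\{\tilde x\int K'(v)\,g(hv-\tilde x^T\delta)\,dv\Big\}=E\{\tilde x\,\pi(-\tilde x^T\delta)\}+O(h^b+\|\delta\|^b).$$
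The last expectation is $Q\delta+O(\|\delta\|^2)$, which proves the first bound. The second follows from (3) and $|g(z)|\le C|z|$. $\square$

**Lemma A4.** *Assume (C6). Let the vectors $a_{ni}$ be functions of the data with $n^{-1}\sum_ia_{ni}a_{ni}^T\to\Sigma$ and $n^{-2}\sum_i\|a_{ni}\|^4\to0$ in probability. Then $n^{-1/2}\sum_i(r_i-1)a_{ni}\rightsquigarrow_*N(0,\Sigma)$.*

*Proof.* Every subsequence has a further subsequence along which both limits hold almost surely. Along it, condition on the data. Then $\rho_n=n^{-1/2}\max_i\|a_{ni}\|\to0$, and the Lindeberg sum is at most
$$n^{-1}\sum_i\|a_{ni}\|^2\;E_r\{(r-1)^2I(|r-1|\rho_n>\epsilon)\}\to0.$$
The Lindeberg–Feller theorem applies. $\square$

## Appendix B. Proof of Theorems 1–4

The proofs of Theorem 1 and of the expansion (7) below use only two properties of $\xi$:
$$E(\xi|x)=S(z,\tilde x),\qquad E(\xi^2|x)\le C.\tag{5}$$
Under (C6), $r\xi$ has both properties as well.

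**Proof of Theorem 1.** Let $M(\beta,t)=P\{\xi I(x^T\beta>t)\}$, so that $V(\beta)=EY_0^*+M(\beta,0)$. By (C2) and $|\beta_1|=1$, the variable $x^T\beta$ has no atoms. Hence the bounded function $M$ is continuous on $\mathbb B\times\mathbb R$, by dominated convergence.

From $K(y)=\int K'(v)I(y>v)\,dv$ we obtain
$$\begin{aligned}e_n&:=\sup_{\beta\in\mathbb B}\big|P_n\{\xi K(x^T\beta/h)\}-M(\beta,0)\big|\\&\le\|K'\|_1\sup_{\beta,t}\big|(P_n-P)\{\xi I(x^T\beta>t)\}\big|+\int|K'(v)|\sup_{\beta\in\mathbb B}|M(\beta,hv)-M(\beta,0)|\,dv.\end{aligned}$$
The first term is $O_p(\sqrt{\log n/n})$ by Lemma A1 with $F=|\xi|$. The second tends to zero by uniform continuity of $M$ on $\mathbb B\times[-1,1]$ and dominated convergence.

Thus $0\le V(\beta_0)-V(\hat\beta_n)\le2e_n=o_p(1)$. Since $V$ is continuous on a compact set and has a unique maximizer, $\hat\beta_n\to\beta_0$ in probability. $\square$

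**Proof of Theorem 2.** Put $s=(nh)^{-1/2}$. By (4), $h^b=o(s)$. Apply Lemma A2 under the integral in (2), taking $\zeta$ to be each coordinate of $\xi\tilde x$. This gives
$$E\sup_\delta\frac{\|R_n(\delta)\|}{s+\|\delta\|}\le\frac{C}{h}\sqrt{\frac{\log n}{ns}}=C\Big(\frac{\log^2n}{nh^3}\Big)^{1/4}\to0.\tag{6}$$

By Theorem 1 and (C5), with probability tending to one $\hat\beta_{n1}=\beta_{01}$ and $T_n(\hat\delta)=0$. Insert (6) and Lemma A3 into (1), and use $\hat\delta=o_p(1)$:
$$0=T_n(0)+Q\hat\delta+o_p(1)\,(s+\|\hat\delta\|).$$
Here $T_n(0)=O_p(s)$, because its mean is $O(h^b)$ and its coordinates have variance at most $C(nh^2)^{-1}E\,K'(z/h)^2\le Cs^2$.

As $Q$ is nonsingular, $\|\hat\delta\|\le C\|T_n(0)\|+\tfrac12(s+\|\hat\delta\|)$ with probability tending to one. Hence $\hat\delta=O_p(s)$, and the last display becomes
$$\sqrt{nh}\,(\tilde\beta_n-\tilde\beta_0)=-Q^{-1}\frac1{\sqrt n}\sum_{i=1}^nq_i+o_p(1),\qquad q_i=\frac{\xi_i\tilde x_iK'(z_i/h)}{\sqrt h}.\tag{7}$$

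We have $\sqrt n\,Eq_1=\tau_h(0)/s\to0$. Substituting $z=hv$, and using (C1), (C4), (C5) and dominated convergence, we get
$$Eq_1q_1^T=2E\Big\{\tilde x\tilde x^T\!\int K'(v)^2m(hv,\tilde x)f(hv|\tilde x)\,dv\Big\}\to D,\qquad \frac{E\|q_1\|^4}{n}\le\frac{C}{nh}\to0.\tag{8}$$
The fourth-moment bound implies Lindeberg's condition for $q_i/\sqrt n$. Thus $n^{-1/2}\sum_iq_i\to N(0,D)$, which proves part 1.

For part 2, on the event $\hat\beta_{n1}=\beta_{01}$,
$$V_n(\hat\beta_n)-V_n(\beta_0)=(P_n-P)(\xi\Delta_{\hat\delta,0})+P(\xi\Delta_{\hat\delta,0}).$$
By Lemmas A2 and A3 and $\hat\delta=O_p(s)$, the right side is $O_p(\sqrt{s\log n/n})+O_p(s^2)$. Condition (4) gives $s\log n\to0$ and $\sqrt n\,s^2=(nh^2)^{-1/2}\to0$, so this is $o_p(n^{-1/2})$. The central limit theorem for $V_n(\beta_0)=P_n\psi_{\beta_0}$ completes the proof. $\square$

**Proof of Theorem 3.** Since $r\xi$ satisfies (5), the proof of Theorem 1 gives $\hat\beta_n^*\to\beta_0$ in probability. Part 1 follows.

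Fix $\epsilon>0$. By Theorem 1 and (3), with probability tending to one,
$$P_n(\psi_{\hat\beta_n}-\psi_{\beta_0})^2\le P_n\{\xi^2I(|z|\le\epsilon)\}.$$
The mean of the right side does not depend on $n$ and tends to zero with $\epsilon$. So the left side is $o_p(1)$. By the law of large numbers, $P_n\psi_{\hat\beta_n}\to V(\beta_0)$ and $P_n\psi_{\hat\beta_n}^2\to U+V(\beta_0)^2$ in probability.

Let $\hat\psi_i$ be $\psi_{\hat\beta_n}$ evaluated at observation $i$. Then
$$\begin{aligned}\sqrt n\,\{V_n^*(\hat\beta_n)-V_n(\hat\beta_n)\}&=n^{-1/2}\sum_i(r_i-1)\hat\psi_i,\\ \sqrt n\,\{V_n^*(\hat\beta_n)/\bar r-V_n(\hat\beta_n)\}&=\bar r^{-1}n^{-1/2}\sum_i(r_i-1)\{\hat\psi_i-V_n(\hat\beta_n)\}.\end{aligned}$$
Since $|\hat\psi_i|\le2|Y_i|$ and $EY^4<\infty$, Lemma A4 applies to the two sums, with variances $U+V(\beta_0)^2$ and $U$ respectively. As $\bar r\to1$ in probability, part 2 follows. $\square$

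**Proof of Theorem 4.** Since $r\xi$ satisfies (5), the expansion (7) holds for $\tilde\beta_n^*$ with $r_iq_i$ in place of $q_i$. Subtracting the two expansions gives
$$\sqrt{nh}\,(\tilde\beta_n^*-\tilde\beta_n)=-Q^{-1}n^{-1/2}\sum_i(r_i-1)q_i+o_p(1).$$
By (8) and the Chebyshev and Markov inequalities, $n^{-1}\sum_iq_iq_i^T\to D$ and $n^{-2}\sum_i\|q_i\|^4\to0$ in probability. Lemma A4 finishes the proof. $\square$

## Appendix C. Proof of the Claims in Section 4.2

This appendix is not needed for Theorems 1–4. Here $f$ is assumed bounded only on $|z|\le2\eta$.

**Proof of (a).** The envelope in Lemma A2 satisfies $PF^2\le C/s^2$ for every $t$. If $|t|\le\eta$ and $s\le1$, it still satisfies $PF^2\le C/s$, because $F\le C|\zeta|$ on $\{|z|>2\eta\}$. The bound in (6) therefore gains only the term
$$\frac{C}{hs}\sqrt{\frac{\log n}{n}}\int_{|v|>\eta/h}|K''(v)|\,dv=O(\sqrt{h\log n})\to0.\tag{9}$$

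Next let $M_x\|\delta\|\le\eta$. On $\{|z|>2\eta\}$ we have $h^{-1}|K'\{(z+\tilde x^T\delta)/h\}|\le Ch^b$ and $\Delta_{\delta,0}=0$. This event thus contributes $O(h^b)$ to $\tau_h(\delta)$, nothing to $P(\xi\Delta_{\delta,0})$, and $o(1)$ to the second and fourth moments of $q_1$. On its complement, the calculations in Lemma A3 and Appendix B apply to the bounded function $f(z|\tilde x)I(|z|\le2\eta)$. Boundedness of $f$ was used nowhere else. $\square$

**Proof of (b).** Take $p=2$, $\tilde x\equiv1$, $\mathbb B=\{1\}\times[0,2]$ and $\beta_0=(1,1)^T$. Let $Y_0^*$ be standard normal and independent of $z$, and let $Y_1^*=Y_0^*+\tanh z$. With $\phi$ the standard normal density, set
$$f(z)=\tfrac12\phi(z)+\tfrac18(z-1)^{-3/4}I(1<z<2),\qquad K'(v)\propto\sum_{k\ge1}2^{-9k/4}\{\phi(v-2^k)+\phi(v+2^k)\}.$$
Then $K'$ is a symmetric normal mixture with finite variance, and $\int|vK''|<\infty$. It satisfies all the kernel conditions of WW with $b=2$. The data satisfy (C1)–(C5), except that $f$ is unbounded near $z=1$. Let $h$ be the integer power of $2$ in $[n^{-2/9},2n^{-2/9})$, so that $nh^5\to0$ and $nh^4\to\infty$.

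For small $h$ and $|\delta|\le h$, the normal component of $f$ contributes $O(|\delta|+h^2)$ to $\tau_h(\delta)$, by Lemma A3. On the other component the integrand is positive. That component gives mass $h^{1/4}/2$ to $(1,1+h)$. On this interval, the term with $2^k=1/h$ shows that $K'\{(z+\delta)/h\}$ is at least a constant times $h^{9/4}$. Hence, for some $c>0$,
$$\tau_h(\delta)\ge ch^{3/2}-C(|\delta|+h^2),\qquad|\delta|\le h.$$

The bound (9) uses only the tail condition on $K''$, so the expectation in (6) still tends to zero. That tail condition also gives $K'(v)=O(1/|v|)$, and hence $\operatorname{Var}T_n(0)=O(s^2)$.

Suppose that $\hat\delta=O_p(s)$. With probability tending to one, $|\hat\delta|\le h$, and (1) gives
$$0=T_n(\hat\delta)\ge ch^{3/2}-O_p(s).$$
This is impossible, because $h^{3/2}/s=\sqrt{nh^4}\to\infty$. Therefore $\sqrt{nh}\,(\tilde\beta_n-\tilde\beta_0)$ is not tight. $\square$
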